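# Sharp evaluation counts for covering methods along explicit α-dense curves in Hölder global optimization

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper determines the cost of reducing a Hölder global optimization problem in $\mathbb R^n$ to one variable by an explicit $\alpha$-dense curve. Here "explicit" means given by a fixed formula, definable in $\mathbb R_{\mathrm{an},\exp}$, in the parameter $t$ and in $q\ge n-1$ periodic terms whose phases are themselves definable. The feasible set is compact, connected, definable and of positive volume. The objective has Hölder exponent $\beta$ and a minimum of order $p$. It is minimized to accuracy of order $\alpha^\beta$ by a covering method along the curve, using a strict overestimate of the Hölder constant. Put $d=n(1-\beta/p)$. For minimizers outside a set of arbitrarily small volume, the least possible number of evaluations has order $\alpha^{-d-1/V_q}$ if $p<n\beta$, where $V_q$ satisfies a linear recurrence. The order is $\alpha^{1-n}$ times an iterated logarithm if $p=n\beta$, and $\alpha^{-d}$ if $p>n\beta$. The lower bounds hold for every such formula. They are attained by Piyavskii's algorithm on phase-modulated cosine curves.

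**Keywords:** $\alpha$-dense curves, constrained global optimization, Hölder condition, Piyavskii's algorithm, lower bounds, o-minimal structures

## 1. Introduction

Consider the problem

$$F^*=\min_{x\in D}F(x),\tag{1}$$

where $D\subset\mathbb R^n$, $n\ge2$, is compact and has positive Lebesgue measure $\mathbf m(D)$. The main example is a possibly non-convex set

$$D=\{x:\ \varphi_i(x_1,\dots,x_{i-1})\le x_i\le\psi_i(x_1,\dots,x_{i-1}),\ 1\le i\le n\},\tag{2}$$

with continuous $\varphi_i\le\psi_i$, where $\varphi_1,\psi_1$ are constants. The sup-norm is used throughout. We fix $0<\beta\le1$, $p\ge\beta$, $M\ge1$ and $0<H_0<H$. The constants $H$ and $\beta$ are known to the algorithm.

**Definition 1.** A function $F:D\to\mathbb R$ is *admissible with minimizer* $z\in D$ if, for all $x,y\in D$,

$$|F(x)-F(y)|\le H_0\|x-y\|^\beta,\qquad M^{-1}\|x-z\|^p\le F(x)-F(z)\le M\|x-z\|^p.$$

The case $p=\beta$ describes a sharp minimum. The case $\beta=1$, $p=2$ includes smooth functions with a unique, interior, non-degenerate minimizer.

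A continuous curve $\ell:[0,1]\to D$ is *$\alpha$-dense* if it passes within $\alpha$ of every point of $D$. The dimensionality reduction method replaces (1) by the minimization of $f=F\circ\ell$, with an error of at most $H\alpha^\beta$. Accordingly, we put

$$\varepsilon=2H\alpha^\beta,\qquad d=n(1-\beta/p).$$

Rahal, Ziadi and Ellaia [14] studied this method on the sets (2), using the curves

$$\ell_i(t)=\varphi_i\cos^2\frac{\alpha_it}{2}+\psi_i\sin^2\frac{\alpha_it}{2},\tag{3}$$

where $\varphi_i,\psi_i$ are evaluated at $(\ell_1(t),\dots,\ell_{i-1}(t))$. They minimized $f$ by a variant of Piyavskii's algorithm [6, 13]. They pointed out that the number of evaluations becomes excessive as $n$ grows, and proposed to look for shorter curves. Computing times for particular curves were estimated by Cherruault [4], shortest curves were studied in [19], and unknown Hölder constants were treated in [15].

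Much is known about the cost without a reduction. Hansen, Jaumard and Lu [8] analysed Piyavskii's algorithm in one variable. Bouttier et al. [2] and Bachoc, Cesari and Gerchinovitz [1] treated Lipschitz functions of several variables. For $\beta=1$, their results show that certifying the minimum of an admissible function costs $\alpha^{-d}$ evaluations, up to logarithmic factors.

The aim of this paper is to find how close an explicit curve can come to $\alpha^{-d}$. We know of no earlier lower bound that takes the form of the formula into account. The answer depends on the number $q$ of *oscillators*, that is, of periodic terms which may run through arbitrarily many periods (Definition 2). When $\varphi_i,\psi_i$ are definable (Section 2.1), the curve (3) has $q=n-1$, since its first coordinate runs through only half a period.

For $p<n\beta$, which means $d<n-1$, define

$$V_k=0\quad(k\le n-2),\qquad V_k=\frac{1+V_{k-1}+\dots+V_{k-n+1}}{n-1-d}\quad(k\ge n-1).\tag{4}$$

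Write $\log^{[k]}$ for the $k$-fold iterated logarithm, and set

$$\mathcal C_q(\alpha)=\begin{cases}\alpha^{-d-1/V_q},&p<n\beta,\\ \alpha^{1-n}\log^{[q-n+2]}(1/\alpha),&p=n\beta,\\ \alpha^{-d},&p>n\beta.\end{cases}$$

**Theorem 1.** *Let $D$ be compact, connected and definable, with $\mathbf m(D)>0$. Let $q\ge n-1$ and $\eta>0$.*

*(i) For every explicit scheme with $q$ oscillators there is $c>0$ with the following property. For all small $\alpha$ and every curve of the scheme that is $\alpha$-dense in $D$, there is a set $E$ with $\mathbf m(E)\le\eta$ such that every covering method along the curve (Definition 3) needs at least $c\,\mathcal C_q(\alpha)$ evaluations on every admissible $F$ with minimizer outside $E$.*

*(ii) There are an explicit scheme with $q$ oscillators and a constant $C$ with the following property. For all small $\alpha$, there are an $\alpha$-dense curve of the scheme and a set $E$ with $\mathbf m(E)\le\eta$ such that Piyavskii's algorithm along the curve solves (1) to accuracy $\varepsilon$ with at most $C\,\mathcal C_q(\alpha)$ evaluations, for every admissible $F$ with minimizer outside $E$.*

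Thus, for $p\le n\beta$, each additional oscillator improves the order of the cost, and no explicit scheme reaches $\alpha^{-d}$. For a smooth objective in four variables, the exponents for $q=3,4,5,6,7$ are $3,\ 5/2,\ 9/4,\ 17/8,\ 31/15$.

Section 2 contains preliminaries. Section 3 describes the geometry of all explicit curves and constructs the optimal ones. Section 4 treats the one-dimensional problem and proves Theorem 1. Examples and concluding remarks follow in Sections 5 and 6.

## 2. Preliminaries and notation

The letters $c,C$ denote positive constants which may change from line to line. They may depend on $D$, on the fixed constants above and on the scheme, but not on $\alpha$, on $F$ or on the particular curve. The sign $\asymp$ means equality up to such factors. Cubes are parallel to the axes, and $\{\cdot\}$ applied to a vector denotes its coordinatewise fractional part.

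### 2.1. Definable sets

*Definable* means definable in the o-minimal structure $\mathbb R_{\mathrm{an},\exp}$; see [5]. This includes all formulas built from arithmetic operations, real powers, $\exp$, $\log$, absolute values, finitely many case distinctions, and trigonometric functions on bounded intervals. The feasible sets of the six test problems in [14] are definable. A *definable family* is the family of fibres of one definable set, indexed by finitely many real parameters.

We use the following standard facts [5].

- The members of a definable family have a bounded number of connected components, and their boundaries form a definable family.
- Functions of one variable in a definable family are piecewise $C^2$ and monotone, with a bounded number of pieces.
- Definable maps do not increase dimension.
- The boundary of a definable subset of $\mathbb R^k$ has dimension less than $k$. A definable set of dimension less than $k$ is null in $\mathbb R^k$.

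The next estimate is classical [17]. We recall its proof.

**Lemma 1.** *For every definable family of subsets of $\mathbb R^k$ there is $C$ with the following property. If a member $Z$ has dimension at most $e$ and $0<r\le R$, then the part of $Z$ in any cube of side $R$ is covered by $C(R/r)^e$ cubes of side $r$.*

**Proof.** We may assume $e<k$. The projection of $Z$ on any $e+1$ coordinates is null. Hence a grid of mesh $r$ can be translated so that its flats of codimension greater than $e$ miss $Z$.

For each closed grid cube meeting $Z$ and the given cube, choose a face of least dimension that meets $Z$, and let $\Pi$ be its affine hull. Since $Z$ misses the relative boundary of this face, its relative interior contains a component of $Z\cap\Pi$. Only $O((R/r)^e)$ flats $\Pi$ occur. Each gives a bounded number of components, and each face belongs to at most $2^k$ cubes. ∎

### 2.2. The sequence of scales

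Call $r$ *dyadic* if $r=2^k\alpha$ with an integer $k\ge0$. For $\rho\ge\alpha$ we have

$$\Gamma(\rho):=\sum_{r\le\rho,\ r\text{ dyadic}}r^{n-1-d}\asymp\alpha^{n-1-d}\gamma(\rho/\alpha),\qquad \gamma(x)=\begin{cases}x^{n-1-d},&d<n-1,\\1+\log x,&d=n-1,\\1,&d>n-1.\end{cases}\tag{5}$$

Suppose that $d\le n-1$. For $\lambda\ge1$, define numbers $X_k=X_k(\lambda)\ge1$ by

$$X_k=1\quad(k\le n-2),\qquad\gamma(X_k)=\lambda X_{k-1}\cdots X_{k-n+1}\quad(k\ge n-1).\tag{6}$$

They are nondecreasing in $k$, by induction, because $\gamma(X_{k+1})/\gamma(X_k)=X_k/X_{k-n+1}$ for $k\ge n-1$. For $q\ge n-1$, the map $\lambda\mapsto X_q(\lambda)$ is an increasing bijection of $[1,\infty)$. Let $\lambda_q$ be its inverse. If $d>n-1$, put $\lambda_q\equiv1$.

**Lemma 2.** *Let $q\ge n-1$.*

*(a) For fixed $\delta\in(0,1]$, we have $\alpha^{-d}\lambda_q(\delta/\alpha)\asymp\mathcal C_q(\alpha)$ as $\alpha\to0$, with constants depending on $q$ and $\delta$.*

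*(b) For $0<\alpha\le\delta\le1$ there are scales $\delta=\rho_{n-1}\ge\rho_n\ge\cdots$, with $\rho_j=\alpha$ for $j>q$, such that the products $P_j=\rho_{j+1}\cdots\rho_{j+n-1}$ satisfy*

$$\Gamma(\rho_j)/P_j\asymp\alpha^{-d}\lambda_q(\delta/\alpha),\qquad n-1\le j\le q.\tag{7}$$

*The constants in (7) depend only on $n$ and $d$.*

**Proof.** (a) The case $d>n-1$ is immediate. If $d<n-1$, then $X_k=\lambda^{V_k}$ by (4) and (6).

Let $d=n-1$ and $\lambda\ge2$. Then $X_{n-1}=e^{\lambda-1}\ge\lambda$, and (6) gives $X_{k-1}\le\log X_k\le X_{k-1}^n$ for $k\ge n$. Hence $\log\log X_k\asymp\log X_{k-1}$. By induction, $\log^{[q-n+2]}X_q\asymp\lambda$ as $\lambda\to\infty$.

(b) If $d\le n-1$, take $\rho_j=\alpha X_{q+n-1-j}(\lambda)$ with $\lambda=\lambda_q(\delta/\alpha)$, and use (5) and (6). If $d>n-1$, take $\rho_j=\alpha$ for all $j\ge n$. ∎

## 3. Dimensionality reduction by explicit curves

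Two kinds of curves are used for the reduction. Butz [3] and the school of Strongin and Sergeyev [10, 16] use approximations of Peano curves, computed by a recursion whose depth grows with the accuracy. Cherruault, Ziadi and their collaborators [4, 14, 18] use a fixed formula and change only its constants. The following definition describes a large class of such formulas.

**Definition 2.** An *explicit scheme with $q$ oscillators* is a pair of definable maps

$$\theta:\mathbb R^m\times[0,1]\to\mathbb R^q,\qquad G:\mathbb R^m\times[0,1]\times[0,1)^q\to\mathbb R^n.$$

Its *curves* are the continuous maps of the form $\ell(t)=G(\xi,t,\{\theta(\xi,t)\})$, with $\xi\in\mathbb R^m$.

The constants $\xi$ may depend on $\alpha$ in any way, and we omit them from the notation. The oscillators may be cosines, triangular waves or integer parts, and their phases need not be linear. A term $\cos(\omega t+\rho\cos\omega't)$ with $|\rho|\le1$ uses two oscillators. The definition does not allow an oscillator of unbounded amplitude inside the phase of another. Remark 2 shows why this restriction is needed.

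### 3.1. The geometry of explicit curves

The frequencies $\theta_i'(t)$ may be resonant, and the resonances may vary with $t$. The first lemma removes them by finitely many integer changes of basis. It is in the spirit of the factorization theorem of Green and Tao [7]. Closures of definable sets in tori were studied by Peterzil and Starchenko [11]; here we need estimates on finite arcs that are uniform in $\xi$.

A *type* consists of a matrix $A\in GL_q(\mathbb Z)$, an integer $\kappa\ge1$, and a partition of $\{1,\dots,q\}$ into blocks of consecutive indices. The first index of a block is its *leader*. Let positive functions $Q(A)$ and $\Theta(A,\kappa)$ be given. A vector $\omega\in\mathbb R^q$ *has this type* if $\nu=A\omega$ satisfies, for every leader $b$:

- (T1) $|\nu_i|\le\kappa|\nu_b|$ for all $i$ in the block of $b$;
- (T2) $\Theta(A,\kappa)|\nu_i|\le|\nu_b|$ for all $i<b$;
- (T3) $\kappa|k_b\nu_b+\dots+k_q\nu_q|\ge|\nu_b|$ for all integer vectors $k=(k_b,\dots,k_q)$ with $0<\|k\|\le Q(A)$.

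**Lemma 3.** *For any $Q$ and $\Theta$, there is a finite set of types such that every $\omega\in\mathbb R^q$ has one of them.*

**Proof.** Suppose not. Enumerate all types, and choose $\omega^s$ having none of the first $s$. By a diagonal extraction, we may assume the following for all $k,k'\in\mathbb Z^q$: either $k\cdot\omega^s=k'\cdot\omega^s=0$ for all large $s$, or $|k\cdot\omega^s|/|k'\cdot\omega^s|$ converges in $[0,\infty]$.

Write $k\preceq k'$ if $k\cdot\omega^s=O(|k'\cdot\omega^s|)$. This is a total preorder. The sets $\{k:k\preceq k'\}$, $k'\ne0$, form a chain of subgroups of $\mathbb Z^q$ with torsion-free quotients. Two of them with equal rank coincide, so the chain is finite:

$$0=\Lambda_0\subsetneq\Lambda_1\subsetneq\dots\subsetneq\Lambda_u=\mathbb Z^q.$$

Choose a basis of $\Lambda_1$ and extend it successively to bases of $\Lambda_2,\dots,\Lambda_u$. Let these vectors be the rows of $A$, with one block for each step.

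Every element of $\Lambda_l\setminus\Lambda_{l-1}$ is $\preceq$ every vector outside $\Lambda_{l-1}$. This gives the finitely many inequalities (T1) and (T3) for some $\kappa$ and all large $s$. If $i<b$ and $b$ is a leader, then row $b$ is not $\preceq$ row $i$, so $|\nu_b^s|/|\nu_i^s|\to\infty$. This gives (T2) for large $s$. Thus $\omega^s$ has one fixed type for all large $s$, a contradiction. ∎

The *$N$-cells* of $[0,1]^e$ are the $N^e$ open cubes of its grid of mesh $1/N$.

**Lemma 4.** *Given $N$ and $q$, there is $Q$ such that for every $\kappa$ there is $K_0\ge1$ with the following property. Let $e\le q$, and let $g$ be a $C^2$ map from a bounded interval $U$ of length at least $K_0$ to $\mathbb R^e$. Suppose that $k\cdot g'$ is monotone and $|k\cdot g'|\ge1/\kappa$ for all integer $k$ with $0<\|k\|\le Q$. Then $\{g\}$ meets every $N$-cell.*

**Proof.** For each cell, choose a real trigonometric polynomial $\zeta$ on $\mathbb R^e/\mathbb Z^e$ which has positive mean and is nonpositive outside the cell. Let $Q$ bound the degrees of these finitely many polynomials. Integration by parts gives van der Corput's bound $|\int_Ue^{2\pi ik\cdot g}|\le\kappa$ for $0<\|k\|\le Q$. Hence

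$$\int_U\zeta(g)\ge\hat\zeta(0)|U|-\kappa\sum_{k\ne0}|\hat\zeta(k)|.$$

This is positive when $K_0$ is large enough. ∎

The next theorem is the main step towards the lower bound. It says that an explicit curve gains at most one dimension at each of $q+1$ levels.

**Theorem 2.** *For every explicit scheme with $q$ oscillators there are a constant $C$ and a definable family $\mathcal Z$ of subsets of $\mathbb R^n$ with the following property. For each curve $\ell$ of the scheme there are successively finer partitions $\mathcal W_0,\dots,\mathcal W_q$ of $[0,1]$ into at most countably many intervals, called windows, such that:*

*1) $\#\mathcal W_0\le C$.*

*2) For $0\le j\le q$, $J\in\mathcal W_j$ and $k\ge1$, there is $Z\in\mathcal Z$ with*

$$\dim Z\le k,\qquad\operatorname{dist}(\ell(t),Z)\le\sigma_{j+k}(t)\quad\text{for all }t\in J.\tag{8}$$

*Here $\sigma_i(t)=\operatorname{diam}\ell(J')$ for the window $J'\in\mathcal W_i$ containing $t$, and $\sigma_i=0$ for $i>q$.*

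**Proof.** For $q=0$, take $Z=\ell([0,1])$. Assume $q\ge1$.

*Part 1. Choice of the constants.* For $A\in GL_q(\mathbb Z)$, put $\theta^A=A\theta$ and $G^A(t,y)=G(t,\{A^{-1}y\})$ for $y\in[0,1)^q$. The map $G^A$ is definable, since $A^{-1}y$ is bounded. Moreover, $\ell(t)=G^A(t,\{\theta^A(t)\})$.

Fix $b\le q$ and put $e=q-b+1$. Consider an interval $J'$ on which $\theta^A_b$ is bounded, continuous and strictly monotone, and on which each $\theta^A_i$, $i<b$, varies by at most $1$. Parametrize its interior by $t(s)$, $0<s<1$, so that $\theta_b^A(t(s))$ is affine and increasing in $s$. For $x\in\mathbb R^n$ and $\sigma\ge0$, let

$$S=\big\{(s,y)\in(0,1)^{1+e}:\ \big\|G^A\big(t(s),\{\theta_1^A(t(s))\},\dots,\{\theta^A_{b-1}(t(s))\},y\big)-x\big\|\le\sigma\big\}.\tag{9}$$

All these sets lie in one definable family, which depends only on the scheme, $A$ and $b$. Indeed, for $i<b$ there is an integer $m_i$ with $0\le\theta^A_i-m_i\le2$ on $J'$. The fractional part is definable on $[0,2]$, and $m_i$ can be treated as a real parameter.

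Since $\dim\partial S\le e$, Lemma 1 shows that $\partial S$ meets at most $C_AN^e$ of the $N^{e+1}$ cells of $[0,1]^{1+e}$. Fix $N=N(A)>C_A$, valid for all $b$. Then some cell misses $\partial S$. Since cells are connected, we obtain:

$$\text{if $S$ meets every $N$-cell, then $S$ contains an $N$-cell.}\tag{10}$$

Take $Q(A)$ and $K_0(A,\kappa)$ from Lemma 4, and put $K=NK_0$ and $\Theta(A,\kappa)=2K$. Lemma 3 now gives a finite set of types, which depends only on the scheme.

*Part 2. The windows.* Divide $[0,1]$ into a bounded number of points and open intervals so that the following hold on each interval:

- $\theta$ is $C^2$, and $\theta'(t)$ has a fixed type from the finite set;
- for $\nu=A\theta'$ and each leader $b$, the function $\nu_b$ vanishes either everywhere or nowhere;
- in the latter case, all the ratios $(k_b\nu_b+\dots+k_q\nu_q)/\nu_b$ from (T3) are monotone.

This is possible because only finitely many definable families are involved. Let $\mathcal W_0$ be this partition. Its one-point members are windows at every level, and (8) is trivial for them.

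Fix an open interval $I\in\mathcal W_0$, together with its type. Write $\Delta_i(J)=\int_J|\nu_i|$. Call the block with leader $b$ *slow* if $\Delta_b(I)<K$. By (T2), the slow blocks come first. Their only window is $I$.

Treat the other blocks in increasing order. For the block with leader $b$, cut each window of the preceding block, or $I$ if there is no preceding block, into intervals $J$ with

$$K\le\Delta_b(J)\le2K.$$

This is possible because $\Delta_b\ge K$ on the interval being cut. If that interval is $I$, this holds because the block is not slow. Otherwise it follows from (T2). Inside $I$, let $\mathcal W_i$ consist of the windows of the block containing $i$.

On every window $J$ of the block with leader $b$, conditions (T1) and (T2) give

$$\Delta_i(J)\le1\quad(i<b),\qquad\Delta_i(J)\le2\kappa K\quad(i\text{ in the block}).\tag{11}$$

*Part 3. The sets $Z$.* Let $J\in\mathcal W_j$ lie in $I$, and put $i=j+k$. Suppose first that $i\le q$. If the block of $i$ is slow or contains $j$, then $J\in\mathcal W_i$, and we take for $Z$ one point of $\ell(J)$.

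Otherwise the leader $b$ of this block satisfies $j<b\le i$. Let $\mathcal G$ be the finite set of centres of the $N$-cells of $[0,1]^{q-b+1}$, and put

$$Z=\big\{G^A\big(t,\{\theta_1^A(t)\},\dots,\{\theta_j^A(t)\},y',y\big):\ t\in J,\ y'\in[0,1)^{b-1-j},\ y\in\mathcal G\big\}.\tag{12}$$

By (11), the first $j$ phases vary by a bounded amount on $J$. So these sets lie in a fixed definable family. Also $\dim Z\le b-j\le k$.

Let $t\in J$, and let $J'\subset J$ be the window of $\mathcal W_i$ containing $t$. By (11), we may form the set (9) for $J'$, with $x=\ell(t)$ and $\sigma=\sigma_i(t)$. Consider the path

$$s\mapsto\big(s,\{\theta^A_b(t(s))\},\dots,\{\theta^A_q(t(s))\}\big).$$

On each of the $N$ equal subintervals of $(0,1)$, the phase $\theta_b^A$ advances by at least $K_0$. Use this phase as the variable in Lemma 4. The hypotheses hold by (T3) and the choice of $\mathcal W_0$. Hence the path meets every $N$-cell.

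Each point of the path in the open unit cube belongs to $S$, because the corresponding value of $G^A$ lies in $\ell(J')$. By (10), $S$ contains the centre of a cell. This centre gives a point of $Z$ within $\sigma_i(t)$ of $\ell(t)$.

Finally, if $i>q$, use (12) with $b=q+1$ and without $y$. Then $\ell(J)\subset Z$ and $\dim Z\le q+1-j\le k$. ∎

If $q\le n-2$, then (8) with $j=0$ and $k=n-1$, together with Lemma 1, shows that the points of $D$ within $\alpha$ of the curve have measure $O(\alpha)$. So $n-1$ oscillators are necessary for $\alpha$-density as $\alpha\to0$.

### 3.2. Constructing optimal curves

In this subsection and in Section 4.1, $D$ is connected and definable.

**Lemma 5.** *There is a definable Lipschitz map $T$ of $[0,1]^n$ onto $D$.*

**Proof.** By [12, Theorem 2.3], a bounded definable set of dimension $n$ is a finite union of images of $(0,1)^n$ under definable $C^1$ maps with bounded derivatives. These extend to Lipschitz maps of the closed cube into $D$. Since $D$ is connected, we can list them, with repetitions, as $T_1,\dots,T_m$ so that $T_a(y_a')=T_{a+1}(y_{a+1})$ for suitable points $y_a,y_a'$ of the cube.

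Map $(s,x)\in[0,3]\times[0,1]^{n-1}$ to

$$(1-s)y_a+s(0,x),\qquad(s-1,x),\qquad(3-s)(1,x)+(s-2)y'_a$$

for $s$ in $[0,1]$, $[1,2]$ and $[2,3]$ respectively, and compose with $T_a$. These $m$ maps agree on consecutive end faces. Concatenate them and rescale the first variable. ∎

For a set (2) with definable Lipschitz $\varphi_i,\psi_i$, one can simply define $T(y)=x$ by $x_i=(1-y_i)\varphi_i+y_i\psi_i$. A change of the unit of length only alters constants, so we assume from now on that $T$ is $1$-Lipschitz. In particular $\operatorname{diam}D\le1$.

Let $q\ge n-1$ and $0<\alpha\le1$. Take the scales of Lemma 2(b) with $\delta=1$. Put $\rho_0=\dots=\rho_{n-1}=1$, and define $P_j=\rho_{j+1}\cdots\rho_{j+n-1}$ for all $j\ge0$. The frequencies and phases are

$$\omega_j=\frac{4\pi(8\pi)^j}{\rho_jP_j},\qquad u_i(t)=\omega_{i-1}t+\sum_{\substack{n\le j\le q\\ j\equiv i-1\ (\mathrm{mod}\ n)}}\rho_j\cos\omega_jt.$$

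Define

$$\ell_\alpha(t)=T\Big(\sin^2\frac{u_1(t)}2,\dots,\sin^2\frac{u_n(t)}2\Big),\qquad0\le t\le1.\tag{13}$$

Since $\omega_0=4\pi$ and $\rho_j\le1$, these curves belong to one explicit scheme with the $q$ phases $\omega_jt/2\pi$, $1\le j\le q$. For $q=n-1$ and the map $T$ just given for (2), they have the form (3).

**Theorem 3.** *The curve (13) is $\alpha$-dense in $D$, and*

$$\|\ell_\alpha(t)-\ell_\alpha(t')\|\le w(|t-t'|),\qquad w(h)=\sum_{j=0}^q\rho_j\min(1,\omega_jh).\tag{14}$$

**Proof.** We use successive corrections, as is classical for lacunary series [9]. Observe that

$$\frac{\omega_{j+1}}{\omega_j}=8\pi\frac{\rho_j}{\rho_{j+n}}\ge8\pi,\qquad\rho_{j+1}\omega_{j+1}\ge8\pi\rho_j\omega_j.\tag{15}$$

Put $v_j(t)=\omega_jt$ for $j<n$, and $v_j(t)=v_{j-n}(t)+\rho_j\cos\omega_jt$ for $n\le j\le q$. The functions $u_i$ are the $v_j$ with $q-n<j\le q$. By (15), $v_j$ has Lipschitz constant at most $2\rho_j\omega_j$. Hence

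$$|t-t'|\le4\pi/\omega_{j+1}\quad\Longrightarrow\quad|v_j(t)-v_j(t')|\le\rho_{j+n}.\tag{16}$$

Let $a_0,\dots,a_{n-1}$ be arbitrary target angles, and put $a_{j+n}=a_j$. Starting from $t_{-1}=0$, we construct points

$$t_j\in[t_{j-1},t_{j-1}+2\pi/\omega_j]\quad\text{with}\quad v_j(t_j)\equiv a_j\pmod{2\pi}.$$

For $j<n$ this is immediate. For $j\ge n$, the search interval lies within $4\pi/\omega_{j-n+1}$ of $t_{j-n}$. On it, by (16), the function $v_j(t)-v_{j-n}(t_{j-n})$ differs from $\rho_j\cos\omega_jt$ by at most $\rho_j$. It is therefore nonnegative where the cosine is $1$ and nonpositive where the cosine is $-1$. Take a zero as $t_j$.

We have $0\le t_q\le4\pi/\omega_0=1$ and $|t_q-t_j|\le4\pi/\omega_{j+1}$. By (16), every $u_i(t_q)$ is within $\alpha$ of $a_{i-1}$ modulo $2\pi$. Since $T$ is onto and $1$-Lipschitz, the curve is $\alpha$-dense.

Inequality (14) follows from $|\sin^2(u/2)-\sin^2(u'/2)|\le\min(1,|u-u'|/2)$. ∎

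**Remark 1.** The length of (13) is at most $2\rho_q\omega_q=(8\pi)^{q+1}\alpha^{1-n}$. The order $\alpha^{1-n}$ is the least possible, since the $\alpha$-neighbourhood of a curve of length $L$ has measure $O(L\alpha^{n-1}+\alpha^n)$. Thus, for each fixed $q$, these curves have the same order of length, although for $p<n\beta$ their costs differ by powers of $\alpha$.

## 4. The one-dimensional problem

**Definition 3.** A *certificate* for $f=F\circ\ell$ is a finite cover of $[0,1]$ by intervals $I$, each with a trial point $t_I\in I$, such that

$$f(t_I)-H\|\ell(t)-\ell(t_I)\|^\beta\ge F^*-\varepsilon\quad\text{for all }t\in I.\tag{17}$$

Let $\mathcal N(\ell,F)$ be the least number of intervals in a certificate. A *covering method along $\ell$* is a method that stops only when its evaluation points carry a certificate, with at most one interval for each point.

Every such method needs at least $\mathcal N(\ell,F)$ evaluations. The definition includes every method that uses under-estimators $f(t_i)-W(|t-t_i|)$ and stops when their upper envelope is everywhere at least the record value minus $\varepsilon$. Here $W$ is any nondecreasing function with $W(|t-t'|)\ge H\|\ell(t)-\ell(t')\|^\beta$. In particular it includes the parabolic under-estimators of [6] and the affine ones of [14], when their constants are derived from $H$ and a modulus of continuity of $\ell$.

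### 4.1. Piyavskii's algorithm and the upper bound

Let $\ell$ be $\alpha$-dense in $D$, with a continuous nondecreasing modulus of continuity $w$ such that $w(0)=0$.

---

**Algorithm.** Piyavskii's method along $\ell$.

**Step 1.** Set $k=1$ and $t_1=1/2$.

**Step 2.** Evaluate $f(t_k)$, and form $U_k(t)=\max_{i\le k}\big(f(t_i)-Hw(|t-t_i|)^\beta\big)$.

**Step 3.** If $\min_{i\le k}f(t_i)-\min U_k\le\varepsilon/2$, return the best point $\ell(t_i)$. Otherwise choose $t_{k+1}\in\arg\min U_k$, increase $k$ by one, and go to Step 2.

---

We have $U_k\le f$ and $f^*:=\min f\le F^*+\varepsilon/2$. So the returned point is feasible and $\varepsilon$-optimal. The following count adapts the packing argument of [2]. Let $\mu$ be the image under $\ell$ of Lebesgue measure on $[0,1]$, and put

$$D_r=\{x\in D:F(x)\le F^*+5Hr^\beta\},\qquad\tau(r)=\min\big(\{1\}\cup\{h:w(h)\ge r\}\big).$$

**Lemma 6.** *If $F$ has Hölder constant at most $H$ and exponent $\beta$, the algorithm makes at most $\sum2\mu(D_r)/\tau(r)$ evaluations, where the sum is over dyadic $r\le1$.*

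**Proof.** Suppose that $t_{k+1}$ is chosen, and let $i\le k$. Then $U_k(t_{k+1})\le\min(f^*,f(t_i)-\varepsilon/2)$. Hence

$$Hw(|t_{k+1}-t_i|)^\beta\ge\max\big(f(t_i)-f^*,\tfrac\varepsilon2\big)\ge\tfrac12\max\big(f(t_i)-F^*,\varepsilon\big).$$

Assign to $t_i$ the dyadic $r\le1$ for which

$$2Hr^\beta\le\max(f(t_i)-F^*,\varepsilon)<2H(2r)^\beta.$$

Trial points with the same $r$ are at least $\tau(r)$ apart. Their open $\tau(r)/2$-neighbourhoods in $[0,1]$ are disjoint and have length at least $\tau(r)/2$. On each of them, $f-F^*\le2H(2r)^\beta+Hr^\beta\le5Hr^\beta$. So there are at most $2\mu(D_r)/\tau(r)$ such points. ∎

**Theorem 4.** *For the curve (13) and any $\eta>0$, there is a set $E$ with $\mathbf m(E)\le\eta$ such that the algorithm, with the modulus (14), makes at most*

$$C^q\eta^{-1}\alpha^{-d}\lambda_q(1/\alpha)$$

*evaluations on every admissible $F$ with minimizer $z\notin E$. Here $C$ is independent of $q$, $\eta$ and $\alpha$.*

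**Proof.** Apply the Hardy–Littlewood maximal inequality to the probability measure $\mu$. Outside a set $E$ of measure at most $\eta$, every ball of radius $R$ about $z$ has $\mu$-measure at most $CR^n/\eta$. By Definition 1, $D_r$ lies in such a ball with $R=Cr^{\beta/p}$. Therefore

$$\mu(D_r)\le C\eta^{-1}r^{n-d}.\tag{18}$$

If $w(h)\ge r$, then some term of (14) is at least $r/(q+1)$. Consequently,

$$\frac1{\tau(r)}\le1+\frac{q+1}r\sum_{j:\ r\le(q+1)\rho_j}\rho_j\omega_j.$$

By (5), $\Gamma((q+1)\rho)\le C(q+1)^{n-1}\Gamma(\rho)$. Summing over dyadic $r\le1$ gives

$$\sum_r\frac{r^{n-d}}{\tau(r)}\le C+C(q+1)^n\sum_{j=0}^q(8\pi)^j\frac{\Gamma(\rho_j)}{P_j}.$$

For $j\ge n-1$, the last ratio is estimated by (7). For $j<n-1$, it is at most its value at $j=n-1$. The right side is thus at most $C^q\alpha^{-d}\lambda_q(1/\alpha)$, and Lemma 6 completes the proof. ∎

Together with Lemma 2(a), this proves Theorem 1(ii). It also shows that very few oscillators come close to $\alpha^{-d}$.

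**Corollary 1.** *Let $\beta<p<n\beta$ and fix $\eta>0$. For small $\alpha$, the curve (13) with a suitable $q=O(\log\log(1/\alpha))$ requires at most $\alpha^{-d}(\log(1/\alpha))^{C}$ evaluations for admissible functions with minimizer outside a set of measure at most $\eta$.*

**Proof.** The sequence $V_k$ is nondecreasing, so (4) gives $V_k\ge\frac{n-1}{n-1-d}V_{k-n+1}$. Since $d>0$, it grows exponentially. Take the least $q$ with $V_q\ge\log(1/\alpha)$. Then $\lambda_q(1/\alpha)\le e$, and $C^q$ is at most a power of $\log(1/\alpha)$. ∎

On a hyper-rectangle, the exceptional set can be removed from the upper bound.

**Corollary 2.** *Let $D$ be a hyper-rectangle, let $T$ be affine, and fix $q\ge n-1$. In (13), write $\sin^2(u/2)=(1-\cos u)/2$, and replace every cosine by the triangular wave $1-\frac2\pi\operatorname{dist}(\cdot,2\pi\mathbb Z)$. Let $F$ have Hölder constant at most $H$ and exponent $\beta$, and suppose that each $D_r$, $r\le1$, is covered by $C_Fr^{-d}$ cubes of side $r$. Then the algorithm makes $O(C_F\,\mathcal C_q(\alpha))$ evaluations. In particular, this applies to every admissible $F$.*

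**Proof.** The proof of Theorem 3 is unchanged. To replace (18), it suffices to show that a cube of side $R\in[\alpha,1]$ has $\mu$-measure $O(R^n)$.

If $\ell_\alpha(t)$ lies in this cube, then $u(t)$ is within $O(R)$, modulo $2\pi$, of one of $2^n$ points. Fix such a point $(a_0,\dots,a_{n-1})$. Put $a_{j+n}=a_j$ and $R_j=\max(R,\rho_j)$. Then $v_j(t)$ is within $O(R_{j+n})$ of $a_j$ modulo $2\pi$, for each $j\le q$.

On an interval of length $1/\omega_j$, the function $v_j$ varies by at most $2$. By (15), it has at most two monotone pieces there, and $|v_j'|\ge\rho_j\omega_j/2$ almost everywhere. So the condition on $v_j$ leaves $O(1)$ subintervals, each of length $O(R_{j+n}/(R_j\omega_j))$. This bound is trivial when $\rho_j<R$.

Cover these subintervals by intervals of length $1/\omega_{j+1}\le R_{j+n}/(R_j\omega_j)$, and continue with $j+1$. Step $j$ multiplies the total length by $O(R_{j+n}/R_j)$. The product over $0\le j\le q$ is $O(R^n)$. ∎

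### 4.2. The lower bound

Here $D$ may be any compact set of positive measure. The following theorem contains Theorem 1(i).

**Theorem 5.** *Fix an explicit scheme with $q\ge n-1$ oscillators. Let $0<\alpha\le\delta\le1$ and $B>0$, and let $\ell$ be a curve of the scheme that is $\alpha$-dense in $D$. Let $X$ be the set of minimizers of admissible functions $F$ with $\mathcal N(\ell,F)\le B$. Then $X$ lies in a set $E$ with*

$$\mathbf m(E)\le C\delta+\frac{CB\alpha^d}{\lambda_q(\delta/\alpha)},\tag{19}$$

*where $C$ is independent of $\alpha$, $\delta$, $B$ and $\ell$.*

**Proof.** Let $Y$ be a maximal $\alpha$-separated subset of $X$, and let $E$ be the union of the closed balls of radius $\alpha$ about its points. Then $X\subset E$ and $\mathbf m(E)\le(2\alpha)^n\#Y$.

For each $x\in Y$, choose $t_x$ with $\|\ell(t_x)-x\|\le\alpha$. For each $z\in Y$, choose an admissible function with minimizer $z$ and a certificate for it with at most $B$ intervals. Put

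$$\varrho(x,z)=\max\big(\alpha,\|x-z\|^{p/\beta}\big).$$

*Part 1. Certificates are fine near the minimizer.* Let $I$ be an interval in the certificate of $z$, and suppose that $t_x\in I$. Put $a=f(t_I)-F^*+\varepsilon$. By (17), $H\|\ell(t)-\ell(t_I)\|^\beta\le a$ on $I$. Hence

$$a\le f(t_x)-F^*+\varepsilon+\frac{H_0}Ha\le(M+3H)\varrho(x,z)^\beta+\frac{H_0}Ha.$$

Since $H_0<H$, there is a constant $C_1\ge1$ such that

$$\operatorname{diam}\ell(I)\le C_1\varrho(x,z).\tag{20}$$

*Part 2. Division of $Y$ into classes.* Take the windows of Theorem 2 and the scales of Lemma 2(b). Put $x\in Y$ in the class $Y_j$ if $j$ is the largest index in $\{n-1,\dots,q\}$ for which

$$\sigma_j(t_x)>C_1\rho_j.$$

Let $Y_*$ consist of the points for which there is no such index.

For $x\in Y_*$ we have $\sigma_{n-1}(t_x)\le C_1\delta$. By (8) with $j=0$ and $k=n-1$, the set $Y_*$ lies within $C\delta$ of a bounded number of members of $\mathcal Z$ of dimension at most $n-1$. By Lemma 1, it is covered by $C\delta^{1-n}$ cubes of side $\delta$. Each contains at most $C(\delta/\alpha)^n$ points of $Y$. Thus

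$$\alpha^n\#Y_*\le C\delta.\tag{21}$$

*Part 3. One interval serves few points of a class.* We claim that, for any interval $I$ and any $r$ with $\alpha\le r\le\rho_j$ and $\operatorname{diam}\ell(I)\le C_1r$,

$$\#\{x\in Y_j:t_x\in I\}\le CrP_j\alpha^{-n}.\tag{22}$$

Each such $t_x$ lies in a window of $\mathcal W_j$ whose image has diameter greater than $C_1\rho_j$. The interval $I$ cannot contain such a window, so it meets at most two of them. Fix one of them, $J$, and consider the points $\ell(t_x)$ with $x\in Y_j$ and $t_x\in I\cap J$.

By (8) and the maximality of $j$, for each $k=1,\dots,n-1$ these points lie within $C_1\rho_{j+k}$ of a set $Z_k\in\mathcal Z$ of dimension at most $k$. Put $r_0=r$ and $r_k=\min(r,\rho_{j+k})$.

The points are covered by $C$ cubes of side $r_0$. Those in a cube of side $r_{k-1}$ are covered by $C(r_{k-1}/r_k)^k$ cubes of side $r_k$. This is trivial if $r_k=r$, and otherwise it follows from Lemma 1 applied to $Z_k$. Finally, since $r_{n-1}\ge\alpha$, a cube of side $r_{n-1}$ contains $\ell(t_x)$ for at most $C(r_{n-1}/\alpha)^n$ points $x\in Y$. The total is at most

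$$C\Big(\frac{r_{n-1}}\alpha\Big)^n\prod_{k=1}^{n-1}\Big(\frac{r_{k-1}}{r_k}\Big)^k=C\alpha^{-n}r_0r_1\cdots r_{n-1}\le CrP_j\alpha^{-n}.$$

This proves (22).

*Part 4. Double counting.* Let $\Sigma_j$ be the sum of $1/\varrho(x,z)$ over all ordered pairs $(x,z)\in Y_j^2$ with $\varrho(x,z)\le\rho_j$, including the diagonal.

Fix $z$ and an interval $I$ of its certificate. If there are terms with this $z$ and with $t_x\in I$, let $r$ be the least value of $\varrho(x,z)$ among them. By (20) and (22), there are at most $CrP_j\alpha^{-n}$ such terms, and each is at most $1/r$. Summing over $I$ and $z$ gives

$$\Sigma_j\le CBP_j\alpha^{-n}\#Y_j.$$

On the other hand, for $\alpha\le r\le1$, the set $D$ can be divided into at most $Cr^{-(n-d)}$ parts of diameter at most $r^{\beta/p}$. By the Cauchy–Schwarz inequality, at least $cr^{n-d}(\#Y_j)^2$ pairs in $Y_j^2$ satisfy $\varrho(x,z)\le r$. The sum of $1/r$ over dyadic $r\ge\varrho$ is at most $2/\varrho$. Therefore

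$$2\Sigma_j\ge\sum_{r\le\rho_j,\ r\text{ dyadic}}\frac1r\,\#\{(x,z)\in Y_j^2:\varrho(x,z)\le r\}\ge c\,\Gamma(\rho_j)(\#Y_j)^2.$$

Comparing the two bounds and using (7), we obtain

$$\alpha^n\#Y_j\le\frac{CBP_j}{\Gamma(\rho_j)}\le\frac{CB\alpha^d}{\lambda_q(\delta/\alpha)}.$$

Summing over $j$ and adding (21) gives (19). ∎

To deduce Theorem 1(i), choose $\delta$ so that the first term of (19) is at most $\eta/2$. By Lemma 2(a), the second term is at most $\eta/2$ for $B=c\,\mathcal C_q(\alpha)$, if $c$ and $\alpha$ are small. Every admissible $F$ with minimizer outside $E$ then has $\mathcal N(\ell,F)>B$.

**Remark 2.** Theorem 1(i) fails if oscillators may be nested without restriction. By Gödel's coding through the Chinese remainder theorem, any finite list of nonnegative integers $c_0,\dots,c_N$ can be written as

$$c_i=(1+(i+1)b)\Big\{\frac a{1+(i+1)b}\Big\}$$

with suitable integers $a,b$. Substitute $i=Nt-\{Nt\}$ and interpolate between consecutive entries. Then one formula, with $2n+1$ fractional parts, produces every polygonal curve with rational vertices.

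This includes the Hilbert polygons of the cube, which have modulus $w(h)=Ch^{1/n}$. For $d>0$, Lemma 6 and (18) give them the cost $O(\alpha^{-d})$ outside a set of small measure. Such a formula stores a table of the curve in its constants.

## 5. Examples

**Example 1.** Take $\beta=1$ and $p=2$, so that $d=n/2$. For $n=2$, the optimal order is $\alpha^{-1}\log^{[q]}(1/\alpha)$. For $n\ge3$, Table 1 lists the exponent $d+1/V_q$ obtained from (4). The column $q=n-1$ corresponds to curves with as many oscillators as (3).

| $n$ | $q=n-1$ | $q=n$ | $q=n+1$ | $q=n+2$ | $q\to\infty$ |
|---|---|---|---|---|---|
| 3 | 2 | 1.667 | 1.556 | 1.520 | 1.5 |
| 4 | 3 | 2.500 | 2.250 | 2.125 | 2 |
| 5 | 4 | 3.400 | 3.040 | 2.824 | 2.5 |
| 6 | 5 | 4.333 | 3.889 | 3.593 | 3 |

Table 1: *Optimal exponent of $1/\alpha$ at a non-degenerate minimum*

**Example 2.** Take $n=2$ and $p=\beta$, as for the cusp in Problem 4 of [14]. Then $d=0$ and $V_q=q$, so the optimal order is $\alpha^{-1/q}$. On the unit square, the curve (13) with $q=2$ is

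$$\ell_\alpha(t)=\Big(\sin^2\frac{4\pi t+\sqrt\alpha\cos\omega_2t}2,\ \sin^2\frac{\omega_1t}2\Big),\qquad\omega_1=32\pi^2\alpha^{-1/2},\quad\omega_2=256\pi^3\alpha^{-3/2}.$$

The one additional cosine lowers the order from $\alpha^{-1}$ to $\alpha^{-1/2}$. The numerical constants have not been optimized.

## 6. Conclusion

For definable connected feasible sets and minimizers outside a set of small volume, we have found the exact order of the cost of covering methods along the best explicit $\alpha$-dense curves with $q$ oscillators. When $p\le n\beta$, this order depends on $q$, although the order of the length does not. No explicit scheme removes the excess over $\alpha^{-d}$. For $\beta<p<n\beta$, however, $O(\log\log(1/\alpha))$ cosines reduce it to a polylogarithmic factor.

The lower bound does not cover methods that use derivatives, or that use distances in $\mathbb R^n$ to discard several passages of the curve with one evaluation. The construction does not cover sets (2) with non-definable Hölder boundaries. Finally, the constants in Theorem 5 depend on the scheme, so we have not shown that the number of cosines in Corollary 1 is necessary.
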